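# Worst-Case Suboptimality Bounds for a Penalty Method with Convex Set Exclusion Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for obstacle avoidance are often credited with finding good local minima, because they switch the obstacles on gradually. This paper studies how poor these minima can be for the method of Hermans, Pipeleers and Patrinos, whose obstacle cost is a product of boundary functions. We consider $n$ obstacles, each given by at most $m$ affine or concave quadratic functions. Every obstacle acts on one block of variables, obstacles on the same block are disjoint, and there are no other constraints. Suppose the objective is a positive definite quadratic form of bounded condition number, the initial penalty and the tolerance are small, and the inner solver descends to approximate second-order points. Then all limit points are feasible and within a factor $m^{(2\gamma+o(1))n}$ of optimal, where $\gamma$ tends to 1 as the penalty update factor does. We construct problems on which every local minimization that stays in a connected sublevel set loses a factor $m^{(2-o(1))n}$. For one polyhedron and a continuous, piecewise smooth penalty path, the worst factor is exactly $(m-1)^2$. For $d$-dimensional polytopes, a cost built from the universal barrier replaces $m$ by $d$ in the upper bound. Under arbitrary obstacle weights, no log-concave cost avoids the lower bound with $d$ in place of $m$.

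*Key words:* Obstacle avoidance, Penalty methods, Lower bounds, Approximation ratio, Self-concordance, Optimal control

## 1 Introduction

Problems in which the variables must stay outside given sets typically have many local minima, since each obstacle can be passed on several sides. A common remedy in path planning is to start from the solution without obstacles and to enforce the obstacles gradually [1, 11]. Hermans, Pipeleers and Patrinos [5] do so with a quadratic penalty on the obstacle cost of [10], the product of the functions that describe the boundary. They prove that limit points, if there are any, are strongly stationary under one constraint qualification, and that feasible limit points are Clarke stationary under another. In their experiments the method also reaches lower objective values than general-purpose solvers. The earlier paper [4] attributes this advantage to the gradual increase of the penalty.

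Existing theory does not explain this observation. Classical results give global optimality only if the nonconvex subproblems are solved globally [2]. Later augmented Lagrangian methods for geometric and vertical complementarity constraints give Mordukhovich stationarity, weaker constraint qualifications and complexity bounds [6, 13]. In [13], feasibility of limit points is obtained, for instance, from a feasible starting point. These results do not compare the objective value reached by local solves with the global optimum. Such a comparison exists for Gaussian continuation [8], but we know of none for set exclusion constraints.

Our starting point is that the product cost of a polyhedron is the exponential of minus its logarithmic barrier. The exterior penalty method therefore works inside the obstacle with a function from interior-point theory [9]. We borrow two standard properties of self-concordant barriers, together with the result of Lee and Yue [7] on the universal barrier. The factor $m-1$ is familiar from Sonnevend's ellipsoids around the analytic center [12], and such ellipsoids underlie approximation algorithms for quadratic programming [3]. Those algorithms solve an ellipsoidal subproblem globally. Here all solves are local and the obstacles interact.

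### 1.1 Contributions

All results concern convex obstacles without implicit constraints, under the block structure of Assumption 1.

Theorem 8 shows that, with an inner solver that descends to approximate second-order points, the iterates are bounded and their limit points are feasible. No constraint qualification or feasible start is needed. For a small initial penalty and tolerance, it also bounds the suboptimality, independently of the sizes, positions and scalings of the obstacles. Theorem 9 gives the exact constant for one polyhedron and a quadratic objective along a continuous, piecewise smooth penalty path.

Theorem 10 is the lower bound, for inner solvers that do not leave a connected sublevel set. It constructs an avalanche in which passing one obstacle on the wrong side forces the same mistake at the next, larger obstacle. For quadratic objectives the two exponents agree in the limit of slow penalty updates. The construction applies to other obstacle costs as well, and so limits what can be gained by replacing the product.

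Section 2 describes the problems, the costs and the algorithm. Section 3 proves the bounds. Section 4 applies them to optimal control, and Section 5 states what remains open.

### 1.2 Notation

We write $[t]_+=\max(t,0)$ and use the Euclidean norm. The index $\nu$ counts outer iterations. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2 Methodology

This section introduces the problem class, the obstacle costs and the requirements on the inner solver. It ends with a geometric lemma needed for the lower bound.

### 2.1 Optimization problem

Let $x=(x_1,\dots,x_N)$ consist of blocks, such as the waypoints of a trajectory, and let $x_{[i]}$ be the block on which obstacle $i$ acts. We consider

$$\text{minimize } \ell(x)\quad\text{subject to } x_{[i]}\notin O_i,\quad i=1,\dots,n. \tag{1}$$

**Assumption 1** *The sets $O_i$ are open and convex, and those acting on the same block are disjoint. The objective is twice continuously differentiable, with*

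$$\ell(0)=0,\qquad \ell(x)\ge\tfrac12\|x\|^2,\qquad \nabla^2\ell(x)\preceq\kappa I .$$

*Problem (1) has a global minimizer $x^*$ with value $\ell^*>0$.*

The origin is thus the optimum without obstacles, and $\ell$ is the additional cost that they cause. Such problems are not hard to approximate: moving each block to a nearest feasible position loses at most a factor $\kappa$. Our lower bounds therefore concern the method.

From $\ell(x-\nabla\ell(x)/\kappa)\ge0$ we get $\|\nabla\ell\|^2\le2\kappa\ell$. Hence

$$\nabla\ell(x)^\top x\le p\,\ell(x) \tag{2}$$

with $p=2\sqrt\kappa$. For quadratic $\ell$ we take $p=2$.

**Definition 2** *A* cost *for an open convex set $O$ is a locally Lipschitz function $\psi\ge0$ that is positive exactly on $O$ and log-concave there. It is $\vartheta$-regular, for $\vartheta\ge1$, if $\psi^{1/\vartheta}$ is concave on $O$ and $F=-\ln\psi$ is twice continuously differentiable on $O$ with*

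$$v^\top\nabla^2F(z)v\ge1\quad\text{whenever } z\in O,\ z+v\notin O. \tag{3}$$

Both notions are preserved under multiplication by a positive weight and composition with an affine map. The gradient inequality for $\psi^{1/\vartheta}$ reads

$$\nabla F(y)^\top(y-z)\ge\vartheta\Big(\big(\psi(z)/\psi(y)\big)^{1/\vartheta}-1\Big),\qquad y,z\in O. \tag{4}$$

**Lemma 3** *(a) If $O=\{z: h_j(z)>0,\ j=1,\dots,m\}$ with affine or concave quadratic $h_j$, then the product cost $\prod_j[h_j]_+$ is $m$-regular.*

*(b) If $O\subset\mathbb R^d$ is bounded, then the polar cost, equal to $1/\operatorname{vol}((O-z)^\circ)$ on $O$ and zero elsewhere, is $d$-regular.*

**PROOF.** (a) A geometric mean of positive concave functions is concave. If $h_j(z+v)\le0$, put $\alpha=-\nabla h_j(z)^\top v/h_j(z)$ and $\beta=-v^\top\nabla^2h_jv/h_j(z)$. Then $\alpha+\beta/2\ge1$, so $v^\top\nabla^2F(z)v\ge\alpha^2+\beta\ge\alpha^2-2\alpha+2\ge1$.

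(b) By [7, Theorem 2], $F$ is a self-concordant barrier with $\nabla F\nabla F^\top\preceq d\,\nabla^2F$. This inequality says that $\psi^{1/d}$ is concave. Condition (3) is the inclusion of the open Dikin ellipsoid in $O$ [9, Theorem 2.1.1].

Let $\delta$ be the distance from $z\in O$ to $\partial O$. The polar set contains a fixed ball and a point of norm $1/\delta$, so $\psi(z)/\delta$ is bounded. Concavity gives $\|\nabla\psi(z)\|\le d\,\psi(z)/\delta$, and hence $\psi$ is Lipschitz. □

### 2.2 Penalty method

Given costs $\psi_i$, define

$$\mathcal L_\mu(x)=\ell(x)+\frac\mu2\sum_{i=1}^n\psi_i(x_{[i]})^2 .$$

> **Algorithm 1** Penalty method of [5]
>
> **Input:** $x^0$, $\mu^1>0$, $\omega>1$
> 1. **for** $\nu=1,2,\dots$ **do**
> 2. Starting from $x^{\nu-1}$, minimize $\mathcal L_{\mu^\nu}$ locally to obtain $x^\nu$.
> 3. $\mu^{\nu+1}\leftarrow\omega\mu^\nu$
> 4. **end for**

Stationarity of $x^\nu$ alone is not enough. If the origin is the analytic center of the only obstacle, it is stationary for every $\mu$. We therefore use the following notions.

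**Definition 4** *For regular costs, an $\varepsilon$-run is a sequence such that, for every $\nu\ge1$,*

$$\mathcal L_{\mu^\nu}(x^\nu)\le\mathcal L_{\mu^\nu}(x^{\nu-1}),\qquad\|\nabla\mathcal L_{\mu^\nu}(x^\nu)\|\le\varepsilon,$$

*and the Hessian of $\mathcal L_{\mu^\nu}$ with respect to each block of $x^\nu$ lying in an obstacle is $\succeq-\kappa I$.*

*For arbitrary costs, let $C^\nu$ be the connected component of $\{x:\mathcal L_{\mu^\nu}(x)\le\mathcal L_{\mu^\nu}(x^{\nu-1})\}$ containing $x^{\nu-1}$. In a* connected run*, each $x^\nu$ is a local minimizer of $\mathcal L_{\mu^\nu}$ that lies in $C^\nu$.*

Any solver that reaches a local minimizer along a continuous descent path produces a connected run. For regular costs, connected runs are $0$-runs.

**Remark 5** *Overlapping obstacles and implicit constraints must be excluded. Take $\ell=x^2/2$ and the obstacle $(-1,2)$ with cost $\psi=[1+x]_+[2-x]_+$. Add either the obstacle $(-\infty,-1/2)$ or the constraint $x\ge-1/2$. A connected run from $0$ has $2\mathcal L_{\mu^\nu}\le4\mu^\nu<\mu^\nu\psi(1/2)^2$ on $C^\nu$. It never passes $1/2$, whereas the feasible set is $[2,\infty)$.*

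### 2.3 Skew chords

A *chord* of $O$ is an open segment $(y,z)\subset O$ with endpoints in $\partial O$. Its *profile* is $\varphi(t)=\psi(y+t(z-y))$, which is a cost for $(0,1)$. If $\varphi$ has a unique maximizer $c$, we call $1/c$ the *skew* of the chord.

**Lemma 6** *(a) For $m\ge3$ and $\sigma<m$, some convex $m$-gon has a chord, with endpoints in the interiors of edges, on which the product cost has skew greater than $\sigma$.*

*(b) Let $\psi$ be a cost for a polytope $O\subset\mathbb R^d$, $d\ge2$, with a unique maximizer on every chord. For each $\sigma<d$, some chord has skew greater than $\sigma$.*

**PROOF.** (a) For small $\delta>0$, take

$$O=\{(\xi,\eta):\ 0<\eta<1+\delta j^2-(-1)^jj\,\xi,\ \ j=1,\dots,m-1\}.$$

The upper lines touch the parabola $\eta=1-\xi^2/(4\delta)$ at distinct points with $\eta>0$, so $O$ is an $m$-gon. On $\xi=0$ the cost is $\eta\prod_j(1+\delta j^2-\eta)$ for $0<\eta<1+\delta$. Its unique maximizer tends to $1/m$ as $\delta\to0$.

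(b) Place a vertex at the origin and choose faces $\{0\}=G_0\subset\dots\subset G_d=\bar O$ with $\dim G_j=j$. For $j=1,\dots,d$, take $v_j$ in the relative interior of $G_j$. Take also a linear function $f_j$ that is nonnegative on $\bar O$, vanishes there exactly on $G_{j-1}$, and has $f_j(v_j)=1$. Then $f_i(v_j)=0$ for $j<i$.

Replace $f_i$ by $\delta^{-i}f_i$ and $v_j$ by $\delta^jv_j$, and then divide $v_j$ by $\sum_if_i(v_j)\ge1$. The new points lie in $S=\{y\in\bar O:\sum_if_i(y)=1\}$, with $v_d\in O$, and $f_j(v_j)\to1$ as $\delta\to0$.

Let $y$ maximize $\psi$ on $S$, and choose $j$ with $f_j(y)\le1/d$. Orient the chord on the line through $y$ and $v_j$ so that $f_j$ increases. Along it, $f_j$ grows from a nonnegative value to at least $f_j(v_j)$, and $\psi$ peaks at $y$. Thus $c\le f_j(y)/f_j(v_j)$, and the skew is at least $d\,f_j(v_j)$. □

**Remark 7** *If a cost has several maximizers on a chord, it is constant on a segment. Restrict the problem to that line and place the origin inside the segment. Every connected run from the origin is then constant and infeasible. The uniqueness assumption in (b) therefore excludes only costs with no guarantee at all.*

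## 3 Convergence results

We first prove the general upper bound, then the exact bound for one polyhedron, and finally the lower bound. Throughout, $\gamma=(\omega-1)/\ln\omega$.

**Theorem 8** *Let Assumption 1 hold and let all costs be $\vartheta$-regular. Every $\varepsilon$-run is bounded, all its limit points are feasible, and*

$$\ell(x^\nu)\le\Big(\vartheta^{\,p\gamma}\,e^{C\sqrt{1+\ln\vartheta}}\Big)^n\big(\ell^*+\mathcal L_{\mu^1}(x^0)+\varepsilon^2\big) \tag{5}$$

*for all $\nu\ge1$, where $C$ depends only on $\kappa$ and $\omega$.*

For $x^0=0$, the last factor tends to $\ell^*$ as $\mu^1$ and $\varepsilon$ tend to zero.

**PROOF.** The letter $C$ denotes varying constants that depend only on $\kappa$ and $\omega$. Put $L=\sqrt{1+\ln\vartheta}$ and $r^2=2\ell^*+2\varepsilon^2$.

*Step 1: one iterate.* At $x=x^\nu$, let $\rho^2=2\ell(x)$. For each violated obstacle, let $\tau_i=\mu^\nu\psi_i^2$ and $g_i=\tau_i\nabla F_i$, and put $T=\sum_i\tau_i$. Violated obstacles act on different blocks. Hence the $g_i$ are blocks of $g=\nabla\ell-\nabla\mathcal L_{\mu^\nu}$, and the other blocks of $g$ vanish. By Assumption 1 and (2),

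$$\|x\|\le\rho,\qquad\|g\|\le\sqrt\kappa\,(\rho+r),\qquad g^\top x\le\tfrac p2\rho^2+r\rho. \tag{6}$$

The Hessian of the $i$-th penalty term is $2g_ig_i^\top/\tau_i-\tau_i\nabla^2F_i$. Apply the curvature condition of Definition 4 and (3) to $v_i=x^*_{[i]}-x_{[i]}$. This gives $\tau_i\le2\kappa\|v_i\|^2+2(g_i^\top v_i)^2/\tau_i$, and therefore

$$\tau_i\le2\kappa\|v_i\|^2+\sqrt2\,\|g_i\|\|v_i\| .$$

Since $\|x^*-x\|\le\rho+r$, summation yields

$$T\le7\kappa(\rho^2+r^2). \tag{7}$$

*Step 2: a budget.* Define

$$B_1=2\mathcal L_{\mu^1}(x^0)+r^2,\qquad B_{\nu+1}=B_\nu+(\omega-1)T_\nu .$$

The descent condition gives $\rho_\nu^2+T_\nu+r^2\le B_\nu$ by induction. By (7), $\theta_\nu=T_\nu/B_\nu$ is at most $7\kappa/(1+7\kappa)$. Set

$$\alpha_\nu=\ln\frac{B_{\nu+1}}{B_\nu},\qquad s_\nu=\ln\frac{\mu^\nu}{B_\nu},\qquad\beta_\nu=s_{\nu+1}-s_\nu=\ln\omega-\alpha_\nu .$$

Then $\beta\le\beta_\nu\le\ln\omega$ for some $\beta=\beta(\kappa,\omega)>0$. Moreover,

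$$\alpha_\nu\le(\omega-1)\theta_\nu=\gamma\theta_\nu(\beta_\nu+\alpha_\nu)\le\gamma\theta_\nu\beta_\nu+C\theta_\nu^2. \tag{8}$$

It suffices to show that $\sum_\nu\alpha_\nu\le n(p\gamma\ln\vartheta+CL)$. This gives (5) and boundedness, and feasibility follows from $\psi_i^2\le B_\nu/\mu^\nu\to0$.

*Step 3: soft and hard obstacles.* Let

$$M_{i,\nu}=e^{s_\nu}\max\{\psi_i(z)^2:\|z\|^2\le B_\nu\}.$$

Then $\tau_i/B_\nu\le M_{i,\nu}$ and $M_{i,\nu+1}\ge e^\beta M_{i,\nu}$. Call obstacle $i$ *soft* if $0<M_{i,\nu}\le1$, and *hard* if $M_{i,\nu}>1$. Split $\theta_\nu=\theta^s_\nu+\theta^h_\nu$ accordingly, and put $Y_\nu=\min(1,\vartheta\theta^s_\nu)$. The geometric growth of $M_{i,\nu}$ gives

$$\sum_\nu\theta^s_\nu\le Cn,\qquad\sum_\nu Y_\nu\le n\sum_{j\ge0}\min(1,\vartheta e^{-j\beta})\le CnL^2. \tag{9}$$

An *event* occurs when an obstacle is soft for the first time or hard for the first time. At each event, reset $z_i$ to a maximizer in the definition of $M_{i,\nu}$. Count the start $\nu=1$ as one further event, so that there are at most $2n+1$ events $e$, with indices $\nu_e$. Define

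$$Z_\nu^2=\sum_{e:\ \nu_e\le\nu}B_{\nu_e}/B_\nu .$$

If some obstacle is hard, let $\Delta_\nu=s_\nu-s_{\nu'}$, where $\nu'\le\nu$ is the latest index at which an obstacle became hard.

A violated hard obstacle satisfies $e^{s_{\nu'}}\psi_i(z_i)^2>1\ge e^{s_\nu}\psi_i(x_{[i]})^2$. Hence (4) gives

$$g_i^\top(x_{[i]}-z_i)\ge\tau_i\lambda(\Delta_\nu),\qquad\lambda(t)=\vartheta(e^{t/(2\vartheta)}-1)\ge t/2 .$$

For a violated soft obstacle, (4) bounds the same expression below by $-\vartheta\tau_i$.

Summing over all violated obstacles and using (6), we obtain $\lambda(\Delta_\nu)\theta^h_\nu\le p/2+CZ_\nu+\vartheta\theta^s_\nu$. Summing over the hard ones only, we obtain $\lambda(\Delta_\nu)\theta^h_\nu\le C+CZ_\nu$. Together,

$$\lambda(\Delta_\nu)\,\theta^h_\nu\le p/2+C(Z_\nu+Y_\nu). \tag{10}$$

*Step 4: summation.* If $f\ge0$ is nonincreasing and $t_0\le t_1\le t_2\le\cdots$, with $t_{j+1}-t_j\le\ln\omega$ for $j\ge1$, then

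$$\sum_{j\ge1}(t_{j+1}-t_j)f(t_j)\le\int_{t_0}^\infty f+f(t_0)\ln\omega. \tag{11}$$

We divide the indices into three groups.

First, take those with no hard obstacle or with $\Delta_\nu<L$. The former contribute at most $Cn$ to $\sum\alpha_\nu$, by (8) and (9). There are at most $CnL$ of the latter, and each contributes at most $\ln\omega$.

Second, take those with $Z_\nu>1/L$. By (11) with $f(t)=\min(1,L^2e^{-t})$, they contribute at most

$$\sum_e\sum_{\nu\ge\nu_e}\alpha_\nu\min(1,L^2B_{\nu_e}/B_\nu)\le(2n+1)(1+2\ln L+\ln\omega)\le CnL .$$

For the remaining indices, (8) and (10) give

$$\alpha_\nu\le\gamma\Big(\frac p2+\frac CL\Big)\frac{\beta_\nu}{\lambda(\Delta_\nu)}+C\Big(\frac{Y_\nu}L+\theta^s_\nu+\frac1{\Delta_\nu^2}\Big).$$

The quantity $\Delta_\nu$ is reset at most $n$ times and otherwise increases by $\beta_\nu$. With (9), the last term therefore sums to at most $CnL$. Finally,

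$$\int_1^\infty\frac{dt}{\lambda(t)}=-2\ln\big(1-e^{-1/(2\vartheta)}\big)\le2\ln(1+2\vartheta),$$

so (11) bounds the sum of $\beta_\nu/\lambda(\Delta_\nu)$ by $n(2\ln\vartheta+C)$. Since $\ln\vartheta\le L^2$, the required estimate follows. □

Theorem 8 allows the iterates to jump between branches of minimizers. For one polyhedron and no jumps, the constant can be found exactly.

**Theorem 9** *Let $\ell$ be a positive definite quadratic form. Let the only obstacle contain $0$, be given by $m\ge2$ affine inequalities, and carry the product cost. Let $x(\mu)$, $0\le\mu<\bar\mu$, be continuous and differentiable except at finitely many points, with $x(0)=0$. If $\nabla\mathcal L_\mu=0$ and $\nabla^2\mathcal L_\mu\succeq0$ at every $x(\mu)$, then*

$$\ell(x(\mu))\le(m-1)^2\ell^* .$$

*The constant is best possible.*

**PROOF.** After a linear change of variables, $\ell=\|x\|^2/2$ and $h_j=1-a_j^\top x$, so that $2\ell^*=1/\max_j\|a_j\|^2$. By scaling, it suffices to show that $\|a_1\|>1$ implies $R:=\|x(\mu)\|<m-1$.

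Stationary points lie in the obstacle. With $\tau=\mu\psi^2$ and $A=I-\tau\nabla^2F$, the hypotheses read

$$x=\tau\nabla F,\qquad H:=A+2xx^\top/\tau\succeq0 .$$

We claim that

$$G(\mu)=(1+R)(m-1-R)-m\tau$$

stays positive. As $G(0)>0$, suppose that it has a first zero $\mu_0$, and work at that point. Let $b=a_1/h_1$. The Cauchy–Schwarz inequality, applied to the other $m-1$ terms of $\nabla^2F=\sum_ja_ja_j^\top/h_j^2$, gives

$$z^\top\nabla^2Fz\ge\frac{(\nabla F^\top z)^2}m+\frac m{m-1}\big((b-\nabla F/m)^\top z\big)^2. \tag{12}$$

If $R=0$, then $\nabla F=0$ and $m\tau=m-1$. Now $A\succeq0$ and (12) force $\|a_1\|\le1$, a contradiction.

If $R>0$, put $u=x/R$ and

$$\Theta=\frac{m-1}{m\tau}=\frac{m-1}{(1+R)(m-1-R)},\qquad b=\Big(\delta-\frac1{1+R}\Big)u+b_\perp,\quad b_\perp\perp u .$$

Then $\nabla F/m=(\Theta-\frac1{1+R})u$. The inequality $\|b\|>1/h_1=1+b^\top x$ becomes $\|b_\perp\|^2>2\delta+(R^2-1)\delta^2$. Since $m\ge2$ implies $\Theta(1-R^2)\le1$, we obtain

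$$(\delta-\Theta)^2+\Theta\|b_\perp\|^2>\Theta^2+\delta^2\big(1-\Theta(1-R^2)\big)\ge\Theta^2 .$$

Thus the linear form $(t,w)\mapsto(\delta-\Theta)t+b_\perp^\top w$ has norm greater than one with respect to $(\Theta^2t^2+\Theta\|w\|^2)^{1/2}$. By continuity and homogeneity we may take $t=1$, and find $w\perp u$ with

$$(\delta-\Theta+b_\perp^\top w)^2>\Theta^2+\Theta\|w\|^2 .$$

For $z=u+w$, (12) now gives $z^\top Az<1-R^2/(m\tau)-\Theta$, that is,

$$\frac{z^\top Az}{(u^\top z)^2}<\frac{R(m-2-2R)}{m\tau}. \tag{13}$$

With $z$ fixed, (13) persists for $\mu$ near $\mu_0$.

Differentiating the stationarity condition gives $H\dot x=x/\mu$ and $A\dot x=(\dot\tau/\tau)x$. The first identity and $H\succeq0$ imply $\dot R>0$. Since $A\succeq0$ on $u^\perp$, the second shows that $\dot x/\dot R$ minimizes $y^\top Ay$ subject to $u^\top y=1$, with value $R\dot\tau/(\tau\dot R)$. By (13), $m\dot\tau<(m-2-2R)\dot R$, which means $\dot G>0$. This is impossible just before a first zero, and the claim follows.

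For sharpness, take $\psi=(1+x)(1-\frac x{m-1})^{m-1}$ on $(-1,m-1)$, so that $\ell^*=1/2$. The origin satisfies the hypotheses for $\mu\le(m-1)/m$. For $0<x<m-1$ we have $F'>0$ and

$$\mathcal L_\mu'(x)=\psi^2F'\,(\hat\mu(x)-\mu),\qquad\hat\mu(x)=\frac{m-1}{m(1+x)}\Big(1-\frac x{m-1}\Big)^{3-2m}.$$

The function $\hat\mu$ has positive derivative and increases from $(m-1)/m$ to infinity. Its inverse therefore continues the path, which tends to $m-1$. □

In this example the iterates leave the obstacle on its far side. The next theorem couples $n$ such exits so that their losses multiply.

**Theorem 10** *Let $\varphi$ be a cost for $(0,1)$ with unique maximizer $c$. Fix $1<\sigma<1/c$ and $0<a<1$, as well as $n$, $\mu^1$ and $\omega$. With scalar blocks, $x_0=0$ and $b_i=(1-1/\sigma)(a\sigma)^{i-1}$, consider*

$$\ell(x)=\frac12\sum_{i=1}^n(x_i-ax_{i-1})^2,\qquad\psi_i^2=w_i\,\varphi(t_i)^2,$$

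*where $t_1=x_1+1/\sigma$ and $t_i=x_i/b_i$ for $i\ge2$. Let $w_1>0$, and let each later weight be positive and sufficiently small, depending on its predecessors. Then connected runs from $x^0=0$ exist, and all of them converge to a strict local minimizer $y$ of (1) with*

$$\frac{\ell(y)}{\ell^*}\ge\frac{(\sigma-1)^2(a\sigma)^{2n-2}}{1+a^2+\dots+a^{2n-2}}. \tag{14}$$

**PROOF.** Normalize $\varphi(c)=1$. Choose $c<c_1<c_2<1/\sigma$ and $\chi>0$ with $\varphi(c_1)^2=1-\chi$ and $\varphi(c_2)^2=1-4\chi$. We require $w_{j+1}\le\chi w_j/2$ from the outset. The letter $K$ denotes constants that do not depend on the weights, the run or $\nu$.

The Hessian $Q$ of $\ell$ satisfies $(1-a)^2I\preceq Q\preceq(1+a)^2I$. Note that $t_j\ge1$ is equivalent to $x_j\ge b_j$, and define

$$V_i=\min\{2\ell(x):x_j\ge b_j\text{ for }j\le i\}.$$

We show by induction on $i$ that $t_i\ge c_1$ on $C^\nu$ for all $\nu$ beyond an index that does not depend on the run or on $w_{i+1},\dots,w_n$.

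*Step 1: local minimizers.* Let $x$ be a local minimizer of $\mathcal L_\mu$, and put $g=Qx$. If $t_j\notin(0,1)$, then $g_j=0$. Otherwise $\varphi$ is differentiable at $t_j$, since a concave kink is incompatible with a local minimum, and

$$g_j=-\mu\psi_j^2\,(\ln\varphi)'(t_j)\,\frac{dt_j}{dx_j}. \tag{15}$$

In particular $|g_j|\le K\mu w_j$. The obstacles are bounded, so $x^\top Qx=g^\top x\le K\|g\|$, and hence $\|g\|\le K$.

At the origin, increasing $x_1$ decreases $\mathcal L_\mu$. Therefore $x\ne0$, and $\nabla\mathcal L_{\omega\mu}(x)=-(\omega-1)g\ne0$. It follows that a minimizer of $\mathcal L_{\mu^\nu}$ over the compact set $C^\nu$ lies strictly below the level defining $C^\nu$. It is thus a local minimizer, and connected runs exist.

*Step 2: a peak that has been passed is not recrossed.* Suppose that, for some $i$, $v$ and $\nu'$, and all $\nu\ge\nu'$,

$$2\ell(x^\nu)\ge v,\qquad2\mathcal L_{\mu^{\nu+1}}\ge v+\mu^{\nu+1}\psi_i^2\ \text{ on }C^{\nu+1}. \tag{16}$$

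Suppose also that at $\nu=\nu'$ the iterate satisfies

$$t_i>c,\qquad2\mathcal L_{\mu^\nu}(x^\nu)\le v+(1-\chi)\mu^\nu w_i. \tag{17}$$

Then

$$2\mathcal L_{\mu^{\nu+1}}(x^\nu)=2\omega\mathcal L_{\mu^\nu}(x^\nu)-2(\omega-1)\ell(x^\nu)\le v+(1-\chi)\mu^{\nu+1}w_i .$$

By (16), $\varphi(t_i)^2\le1-\chi$ on $C^{\nu+1}$, and connectedness gives $t_i\ge c_1$ there. Thus (17) holds at $\nu+1$, and the argument repeats indefinitely. Taking $v=0$, $\nu'=0$ and $\mu^0=\mu^1/\omega$ settles the case $i=1$.

*Step 3: the first $i$ obstacles are cleared.* Assume the claim for all $j\le i$. The terms $o(1)$ below tend to zero as $\nu\to\infty$, uniformly in the run and in the later weights.

On $[c_1,1)$, $|(\ln\varphi)'|$ is bounded away from zero, and it tends to infinity at $1$. So (15) and $\|g\|\le K$ show that $\mu^\nu\psi_j^2$ is bounded for $j\le i$. Hence $t_j\ge1-o(1)$, and then (15) gives $\mu^\nu\psi_j^2=o(1)$. In particular, $2\ell(x^\nu)\ge V_i-o(1)$.

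Let $y$ attain $V_i$. For $j\le i$ we have $g_j(y_j-x_j)\ge0$, since $g_j\ge0$ and $g_j>0$ implies $x_j<b_j$. Put $\Gamma=\mu^\nu\sum_{j>i}w_j$. Expanding $V_i=2\ell(x)+2g^\top(y-x)+(y-x)^\top Q(y-x)$ at $x=x^\nu$ and completing the square gives

$$2\ell(x^\nu)\le V_i+K\Gamma^2. \tag{18}$$

If $i<n$, then $x_{i+1}-ax_i=\sum_{j>i}a^{j-i-1}g_j$ and $ab_i/b_{i+1}=1/\sigma$. Therefore

$$t_{i+1}\ge1/\sigma-o(1)-K\Gamma. \tag{19}$$

*Step 4: the next obstacle takes effect too late.* Fix a small $\eta>0$ and set $v=V_i-\chi\eta$. By coercivity, the minimum of $2\ell+\mu\sum_{j\le i}\psi_j^2$ over $\{t_j\ge c_1,\ j\le i\}$ tends to $V_i$ as $\mu\to\infty$. With Step 3, this proves (16) for obstacle $i+1$ and all large $\nu$.

Let $\nu'$ be the first index with $\zeta:=\mu^{\nu'}w_{i+1}\ge\eta$. For sufficiently small $w_{i+1}$, the index $\nu'$ is as large as we need, and $\zeta<\omega\eta$. At this index $\Gamma\le2\zeta$.

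Choose first $\eta$ and then $w_{i+1}$ so small that (19) gives $t_{i+1}\ge c_2$ and that $4K\zeta^2+o(1)\le\chi\zeta$. By (18),

$$2\mathcal L_{\mu^{\nu'}}(x^{\nu'})\le V_i+4K\zeta^2+o(1)+(1-4\chi)\zeta+\chi\zeta\le v+(1-\chi)\zeta .$$

This is (17) for obstacle $i+1$, and Step 2 completes the induction.

*Step 5: the limit.* Step 3 with $i=n$ gives $\liminf x_j^\nu\ge b_j$ for all $j$, and eventually $2\ell(x^\nu)\le V_n$. Hence $x^\nu$ converges to the unique point $y$ attaining $V_n$, which is a strict local minimizer of (1). The Cauchy–Schwarz inequality gives $V_n\ge b_n^2/\sum_{j=0}^{n-1}a^{2j}$. The point $x_i=-a^{i-1}/\sigma$ is feasible and has $2\ell=\sigma^{-2}$. This proves (14). □

After rescaling, these problems satisfy Assumption 1 with $\kappa=(1+a)^2/(1-a)^2$, which can be any number greater than 1. Combining the theorems with Lemmas 3 and 6 and Remark 7 gives the following statement.

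**Corollary 11** *Fix $\kappa>1$ and $\omega>1$. Consider quadratic objectives under Assumption 1, with $\mathcal L_{\mu^1}(x^0)\le\ell^*$. The terms $o(1)$ refer to $m\to\infty$ or $d\to\infty$ and are uniform in $n$.*

*(a) For product costs with at most $m$ affine or concave quadratic factors, the supremum of $\limsup_\nu\ell(x^\nu)/\ell^*$ over all problems and $0$-runs lies between $m^{(2-o(1))n}$ and $m^{(2\gamma+o(1))n}$.*

*(b) Let the obstacles be affine preimages of a polytope in $\mathbb R^d$, $d\ge2$, and let their costs be arbitrarily weighted copies of one cost for that polytope. For the polar cost, the supremum is at most $d^{(2\gamma+o(1))n}$, whatever the number of facets. For every cost in the sense of Definition 2, some such problem makes all connected runs from the origin either remain infeasible or lose a factor of at least $d^{(2-o(1))n}$.*

**Remark 12** *Costs based on the distance or the gauge have no such upper bound. On the square $(-1,1)^2$, both equal $[1-\|z\|_\infty]_+$. The chord from $(-1+\delta,-1)$ to $(-1,0)$ has profile $\min(t,\delta(1-t))$ and skew $1+1/\delta$. For motion along such lines, (14) is unbounded already for $n=1$. In this respect the product cost of [5, 10] is provably better.*

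## 4 Application: Model Predictive Control

This section identifies optimal control problems covered by the upper bound. It then realizes the lower bound with static polygons and time-invariant dynamics.

### 4.1 Optimal control problem

Consider a vehicle with dynamics $\xi_{k+1}=\xi_k+u_k$ and unconstrained inputs. It must avoid $N_O$ disjoint convex obstacles at $N$ sampling times while minimizing

$$\sum_{k=1}^N\big(q\|\xi_k-\xi_{\rm ref}\|^2+r\|u_{k-1}\|^2\big),\qquad q,r>0 .$$

Eliminate the inputs, subtract the optimal value without obstacles, and use the deviations from the corresponding trajectory as blocks. After scaling, Assumption 1 holds with $n=NN_O$ and $\kappa=1+4r/q$, provided that this trajectory is infeasible.

For a polygon whose edge functions $h_j$ are numbered cyclically, the polar cost inside the obstacle is

$$\psi(z)=2\Bigg(\sum_{j=1}^m\frac{|\det(\nabla h_j,\nabla h_{j+1})|}{h_j(z)\,h_{j+1}(z)}\Bigg)^{-1}.$$

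Like the product, it takes $O(m)$ operations to evaluate. It is $2$-regular, so the number of edges disappears from (5).

### 4.2 A worst-case scenario

Let the vehicle advance at unit speed, so that its position is $(k,x_k)$, with lateral dynamics $x_{k+1}=x_k+u_k$ and $x_0=0$. Use the cost

$$\sum_{k=0}^{N-1}(x_k^2+2u_k^2)+2x_N^2=4\sum_{k=1}^N\big(x_k-\tfrac12x_{k-1}\big)^2 .$$

Up to a constant factor, this is the objective of Theorem 10 with $a=1/2$.

At each abscissa $k$, place a copy of the $m$-gon of Lemma 6(a). Scale and shift it vertically so that its chord is the $k$-th excluded interval, and describe all edges with unit normals. Compressing a polygon horizontally leaves the shape of its profile unchanged and makes its weight tend to zero. Sufficiently thin polygons are therefore disjoint, meet only their own abscissa, and have the weights required in Theorem 10.

Every connected run from the straight trajectory then converges to a trajectory that passes above all the polygons. The limit satisfies the hypothesis of [5, Theorem 13] and is a strict local minimizer. It would have been enough to dip under the first polygon and stay below the others. For triangles, $\sigma$ close to 3 and the horizon $N=30$ used in [5], bound (14) exceeds $4\cdot10^{10}$.

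## 5 Conclusion

For convex obstacles that are disjoint within each block, and without implicit constraints, a penalty method with descending second-order inner solves has feasible limit points of bounded suboptimality. For quadratic objectives, slow updates and a small initial penalty, the worst-case loss of the product cost is roughly $m^2$ per obstacle. The polar cost replaces the number of facets by the dimension. Under arbitrary weights, no log-concave cost improves on that order.

Several questions remain open. For fixed $\omega$, the exponent is only located between $2$ and $2\gamma$, which is about $7.8$ at $\omega=10$. We do not know whether the constant $(m-1)^2$ survives jumps of the penalty path. The lower bound also uses widely different obstacle weights, and it does not cover inner solvers that jump between components of a sublevel set.
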